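\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A short proof of the error-exponent theorem for conditional Sibson's $\alpha$-Mutual Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Esposito, Wu and Gastpar introduced a conditional version of Sibson's $\alpha$-Mutual Information and showed that it determines the Fenchel biconjugates of the two error-exponent functions of a composite test against Markov chains. We give a short, self-contained proof, valid for every joint pmf on finite or countable alphabets. It rests on one pointwise identity and the weak law of large numbers, and needs no types, large-deviation theorem or minimax theorem. In the same setting, a brief additional argument shows that both functions equal their biconjugates.
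\end{abstract}

\section{Introduction}
Sibson's $\alpha$-Mutual Information \cite{sibson} admits several conditional versions. The one proposed in \cite{ewg}, $I_\alpha^Z(X,Y|Z)$, is the smallest R\'enyi divergence of $P_{XYZ}$ from a Markov chain $Q_ZP_{X|Z}P_{Y|Z}$. Its operational meaning comes from the main result of that work \cite[Theorem 6]{ewg}: when $P_{XYZ}$ is tested against all these chains at once, $I^Z_\alpha$ determines the biconjugates of the error-exponent functions.

The derivation in \cite{ewg} follows Lapidoth and Pfister \cite{lp}. It starts from an analogue of their characterisation of the achievable exponents, whose proof uses Sanov's theorem, compactness and approximation by types, and then applies a variational formula for R\'enyi's divergence. Other routes to exponents of this kind exist on finite alphabets. Tomamichel and Hayashi \cite{th} dominate the alternatives by a universal distribution. Mosonyi, Szil\'agyi and Weiner \cite{msw} treat compact convex hypotheses with the help of a minimax theorem. Closest to this note, Vera-Sig\"uenza and Esposito \cite{ve} use the likelihood-ratio test of a R\'enyi projection. For compact convex classes with full support, they prove it optimal through Sion's minimax theorem and the exponent for simple hypotheses.

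Our observation is that a conjugate can be computed without finding the optimal exponent at any prescribed rate. It is enough to exhibit, for each slope, a line such that all pairs below it are achievable and \emph{one} pair on it is not. A single explicit pmf, defined in Sec.~\ref{sec-tilt}, provides both the line and the pair. The theorem then follows in Sec.~\ref{sec-exp}, for finite or countable alphabets. In Sec.~\ref{sec-region}, which that proof does not need, we show that the biconjugates are the error-exponent functions themselves. Sec.~\ref{sec-disc} compares the argument with earlier ones and credits its ingredients.

\section{Background and definitions}
Logarithms are natural. The conjugate of $E:\mathbb{R}\to[-\infty,+\infty]$ is the convex function
\begin{equation}
E^\star(\lambda)=\sup_{t\in\mathbb{R}}\,(\lambda t-E(t)),
\end{equation}
and its biconjugate is $E^{\star\star}=(E^\star)^\star$. We will use the AM--GM inequality $s^\alpha t^{1-\alpha}\le\alpha s+(1-\alpha)t$, for $s,t\geq0$ and $\alpha\in(0,1)$.

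\subsection{Conditional Sibson's $\alpha$-Mutual Information}
Throughout, $P=P_{XYZ}$ is a pmf on a finite or countable set $\X\times\Y\times\Z$, and $\Sp$ is its support. We take $\Z$ to be the support of $P_Z$, so that the pmfs
\begin{equation*}
V_z=P_{XY|Z=z},\qquad W_z=P_{X|Z=z}P_{Y|Z=z}
\end{equation*}
are defined. Notice that $W_z>0$ wherever $V_z>0$. For a pmf $Q_Z$ on $\Z$, we write $Q_ZW$ for the pmf $Q_Z(z)W_z(x,y)$.

R\'enyi's divergence of order $\alpha\in(0,1)\cup(1,\infty)$ is
$D_\alpha(P\|Q)=\frac{1}{\alpha-1}\log\sum P^\alpha Q^{1-\alpha}$, and $D_1=D$ is the KL-divergence \cite{veh}.

\begin{dfn}[{\cite[Definition 4]{ewg}}]
The conditional Sibson's mutual information of order $\alpha>0$ is
\begin{equation}
I_\alpha=I^Z_\alpha(X,Y|Z)=\inf_{Q_Z}D_\alpha(P\|Q_ZW).
\end{equation}
\end{dfn}

\section{The tilted distribution}\label{sec-tilt}
Fix $\alpha\in(0,1)$ and set
\begin{align*}
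h(z)&=\Big(\sum_{x,y}V_z(x,y)^\alpha W_z(x,y)^{1-\alpha}\Big)^{1/\alpha},\\
c&=\sum_zP_Z(z)h(z).
\end{align*}
These numbers are positive, and at most $1$ by AM--GM.

\begin{dfn}\label{def-tilt}
The tilted pmf of order $\alpha$ is $R=R_ZR_{XY|Z}$, where
\begin{equation}
R_Z=\frac{P_Z\,h}{c},\qquad R_{XY|Z=z}=\frac{V_z^\alpha W_z^{1-\alpha}}{h(z)^\alpha}.
\end{equation}
Its support is $\Sp$, and on $\Sp$ we define
\begin{equation}
f=\log\frac{R}{P},\qquad g=\log\frac{R}{R_ZW}=\log\frac{R_{XY|Z}}{W}.
\end{equation}
\end{dfn}

The two log-likelihood ratios are tied by an affine relation.

\begin{lemma}\label{lem-id}
Let $\alpha\in(0,1)$. Then $I_\alpha=\frac{\alpha}{\alpha-1}\log c\in[0,\infty)$ and
\begin{equation}
\alpha f+(1-\alpha)g=(1-\alpha)I_\alpha\quad\text{on }\Sp.\label{eq-id}
\end{equation}
Moreover, $f$ and $g$ are integrable under $R$.
\end{lemma}
\begin{proof}
By Definition~\ref{def-tilt}, for every $Q_Z$,
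\begin{equation}
P^\alpha(Q_ZW)^{1-\alpha}=c^\alpha\,R_Z^\alpha Q_Z^{1-\alpha}\,R_{XY|Z}.\label{eq-sibson}
\end{equation}
By AM--GM the right-hand side sums to at most $c^\alpha$, with equality for $Q_Z=R_Z$. This gives the value of $I_\alpha$. For $Q_Z=R_Z$ the right-hand side is $c^\alpha R$, and taking logarithms gives \eqref{eq-id}.

The negative parts of $f$ and $g$ are integrable, because $\E_R[e^{-f}]=1$ and $\E_R[e^{-g}]=(R_ZW)(\Sp)\le1$. By \eqref{eq-id}, their positive parts are then integrable too.
\end{proof}

We denote the two means by
\begin{align*}
a_\alpha&=\E_R[f]=D(R\|P),\\
b_\alpha&=\E_R[g]=D(R\|R_ZW).
\end{align*}
They are finite and non-negative. Averaging \eqref{eq-id} shows that $(a_\alpha,b_\alpha)$ lies on the line
\begin{equation}
L_\alpha=\{(a,b):\alpha a+(1-\alpha)b=(1-\alpha)I_\alpha\}.
\end{equation}

\begin{remark}\label{rem-lsc}
By dominated convergence ($V_z^\alpha W_z^{1-\alpha}\le V_z+W_z$ and $h\le1$), the quantities $h,c,R_Z,R$ are pointwise continuous in $\alpha\in(0,1]$, with $R=P$ at $\alpha=1$. A KL-divergence is a sum of non-negative terms $r\log(r/q)-r+q$. Hence, by Fatou's lemma, $a_\alpha$ and $b_\alpha$ are lower semicontinuous on $(0,1]$, where $a_1=0$ and $b_1=D(P\|P_ZW)$. We use this only for the endpoint $\alpha=1$ and in Sec.~\ref{sec-region}.
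\end{remark}

\section{Operational Meaning}
The testing problem of \cite{ewg} is the following. We observe $n$ iid triples $u_i=(x_i,y_i,z_i)$ and must choose between two hypotheses:
\begin{enumerate}
\setcounter{enumi}{-1}
\item their common law is $P$;
\item their common law is $Q_ZW$ for some unknown $Q_Z$.
\end{enumerate}
A test is described by the set $A_n$ of sequences on which it chooses hypothesis $0$. Writing $P^n$ for the $n$-fold product, its error probabilities are
\begin{equation*}
p_n^1=P^n(A_n^c),\qquad p_n^2=\sup_{Q_Z}\,(Q_ZW)^n(A_n).
\end{equation*}

\subsection{Error exponents}\label{sec-exp}
\begin{dfn}[\cite{lp,ewg}]\label{def-ach}
A pair $(a,b)\in\mathbb{R}^2$ is achievable if some sequence of tests satisfies
\begin{equation*}
\liminf_{n\to\infty}-\tfrac1n\log p_n^1>a,\qquad
\liminf_{n\to\infty}-\tfrac1n\log p_n^2>b.
\end{equation*}
The error-exponent functions are
\begin{align*}
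E_P(b)&=\sup\{a:(a,b)\text{ is achievable}\},\\
E_Q(a)&=\sup\{b:(a,b)\text{ is achievable}\}.
\end{align*}
\end{dfn}
Lowering a coordinate preserves achievability, so both functions are non-increasing. The next lemma contains all the hypothesis testing that we need.

\begin{lemma}\label{lem-line}
Let $\alpha\in(0,1)$.
\begin{enumerate}
\item Every pair $(a,b)$ with $\alpha a+(1-\alpha)b<(1-\alpha)I_\alpha$ is achievable.
\item The pair $(a_\alpha,b_\alpha)\in L_\alpha$ is not achievable.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\Sp^n$ put $F=\sum_{i=1}^nf(u_i)$ and $G=\sum_{i=1}^ng(u_i)$. By the definition of $f$ and $g$, on $\Sp^n$ and for every $Q_Z$,
\begin{equation}
P^n=e^{-F}R^n,\quad (Q_ZW)^n=e^{-G}(Q_ZR_{XY|Z})^n.\label{eq-com}
\end{equation}

1) Choose $(a',b')\in L_\alpha$ with $a'>a$ and $b'>b$, and let $A_n=\{u^n\in\Sp^n:G\ge nb'\}$. By \eqref{eq-id}, $F>na'$ on $\Sp^n\setminus A_n$. Summing the first identity in \eqref{eq-com} over $\Sp^n\setminus A_n$ and the second over $A_n$ gives
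\begin{equation*}
p_n^1\le e^{-na'},\qquad p_n^2\le e^{-nb'}.
\end{equation*}

2) For $\varepsilon>0$, let $B_n\subseteq\Sp^n$ be the set on which $F\le n(a_\alpha+\varepsilon)$ and $G\le n(b_\alpha+\varepsilon)$. For any test, \eqref{eq-com} with $Q_Z=R_Z$ gives
\begin{align*}
R^n(B_n)&=R^n(B_n\setminus A_n)+R^n(B_n\cap A_n)\\
&\le e^{n(a_\alpha+\varepsilon)}p_n^1+e^{n(b_\alpha+\varepsilon)}p_n^2.
\end{align*}
The left-hand side tends to $1$ by the weak law of large numbers. If the tests achieved $(a_\alpha,b_\alpha)$, the right-hand side would tend to $0$ for small enough $\varepsilon$.
\end{proof}

We can now prove \cite[Theorem 6]{ewg}.

\begin{theorem}\label{thm-main}
Let $P_{XYZ}$ be a pmf on finite or countable alphabets. For all $a,b\in\mathbb{R}$,
\begin{align}
E_P^{\star\star}(b)&=\sup_{\alpha\in(0,1]}\frac{1-\alpha}{\alpha}\,(I_\alpha-b),\label{eq-main1}\\
E_Q^{\star\star}(a)&=\sup_{\alpha\in(0,1]}\Big(I_\alpha-\frac{\alpha}{1-\alpha}\,a\Big).\label{eq-main2}
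\end{align}
The term $\alpha=1$ is read as $0$ in \eqref{eq-main1}, and as $-\infty$, $I_1$ or $+\infty$ in \eqref{eq-main2} according as $a>0$, $a=0$ or $a<0$. Omitting it changes neither supremum.
\end{theorem}
\begin{proof}
Let $\alpha\in(0,1)$. Part 1) of Lemma~\ref{lem-line} gives, for all $a,b$,
\begin{equation*}
E_P(b)\ge\tfrac{1-\alpha}{\alpha}(I_\alpha-b),\qquad
E_Q(a)\ge I_\alpha-\tfrac{\alpha}{1-\alpha}a.
\end{equation*}
Part 2) gives equality at $b=b_\alpha$ and at $a=a_\alpha$, respectively. Therefore
\begin{equation}
E_P^\star\big(\tfrac{\alpha-1}{\alpha}\big)=\tfrac{\alpha-1}{\alpha}I_\alpha,\qquad
E_Q^\star\big(\tfrac{\alpha}{\alpha-1}\big)=-I_\alpha.\label{eq-conj}
\end{equation}
As $\alpha$ runs through $(0,1)$, both arguments run through $(-\infty,0)$.

The other slopes do not contribute. Indeed, let $E$ be $E_P$ or $E_Q$. It is non-increasing and finite at some point, so $E^\star(\lambda)=+\infty$ for $\lambda>0$. Also, $E^\star$ is convex and finite at $-1$, so $\limsup_{\lambda\uparrow0}E^\star(\lambda)\le E^\star(0)$. Hence
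\begin{equation*}
E^{\star\star}(t)=\sup_{\lambda<0}\,(\lambda t-E^\star(\lambda)).
\end{equation*}
Inserting \eqref{eq-conj} gives \eqref{eq-main1} and \eqref{eq-main2} with suprema over $(0,1)$.

Finally, letting $\alpha\uparrow1$ shows that these suprema dominate the terms $\alpha=1$. For \eqref{eq-main1}, and for \eqref{eq-main2} with $a\neq0$, this needs only $I_\alpha\ge0$. For $a=0$, use $I_\alpha=b_\alpha+\frac{\alpha}{1-\alpha}a_\alpha\ge b_\alpha$ and, from Remark~\ref{rem-lsc}, $\liminf_{\alpha\uparrow1}b_\alpha\ge D(P\|P_ZW)\ge I_1$.
\end{proof}

\subsection{Removing the biconjugates}\label{sec-region}
In \cite[footnote 3]{ewg} the biconjugate is presented only as a lower bound on $E_P$, in view of the non-convex function in \cite[Example 14]{lp}. That example concerns a different problem, with two unknown marginals. In the present one no gap occurs.

\begin{theorem}\label{thm-region}
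Let $P_{XYZ}$ be a pmf on finite or countable alphabets. A pair $(a,b)$ is achievable if and only if
\begin{equation*}
\alpha a+(1-\alpha)b<(1-\alpha)I_\alpha\quad\text{for some }\alpha\in(0,1).
\end{equation*}
Consequently, $E_P=E_P^{\star\star}$ and $E_Q=E_Q^{\star\star}$ on $\mathbb{R}$.
\end{theorem}
\begin{proof}
Sufficiency is part 1) of Lemma~\ref{lem-line}. For necessity, notice first that $a_\alpha$ and $b_\alpha$ are continuous on $(0,1)$. Indeed, by Remark~\ref{rem-lsc} both are lower semicontinuous while $\alpha a_\alpha+(1-\alpha)b_\alpha=-\alpha\log c$ is continuous, so each is also upper semicontinuous.

Suppose that $(a,b)$ is achievable but violates the condition, that is,
\begin{equation}
\alpha a_\alpha+(1-\alpha)b_\alpha\le\alpha a+(1-\alpha)b\quad\forall\alpha\in(0,1).\label{eq-above}
\end{equation}
The inequalities in Definition~\ref{def-ach} are strict, so $(a+\varepsilon,b+\varepsilon)$ is achievable for some $\varepsilon>0$. By \eqref{eq-above}, the open sets
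\begin{equation*}
\{\alpha:a_\alpha<a+\varepsilon\},\qquad\{\alpha:b_\alpha<b+\varepsilon\}
\end{equation*}
cover $(0,1)$. Since $a_\alpha,b_\alpha\ge0$, \eqref{eq-above} also gives $a_\alpha\le a+\frac{1-\alpha}{\alpha}b$ and $b_\alpha\le b+\frac{\alpha}{1-\alpha}a$. Thus the first set contains all $\alpha$ near $1$ and the second all $\alpha$ near $0$. As $(0,1)$ is connected, they share a point $\alpha$. Then $(a_\alpha,b_\alpha)$ is achievable, contradicting Lemma~\ref{lem-line}.

Solving the condition for $a$, or for $b$, shows that $E_P$ and $E_Q$ are the right-hand sides of \eqref{eq-main1} and \eqref{eq-main2}.
\end{proof}

\begin{remark}
The other result of \cite{ewg} on this testing problem is the strong converse \cite[Theorem 5]{ewg}. It follows from the standard pairwise argument (cf.\ \cite[Theorem 1]{ve}). Let $1<\alpha<\infty$ and $p_n^2\le e^{-nr}$. For each $Q=Q_ZW$ with $D_\alpha(P\|Q)<\infty$, H\"older's inequality gives
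\begin{equation*}
P^n(A_n)\le\big(Q^n(A_n)\,e^{nD_\alpha(P\|Q)}\big)^{\frac{\alpha-1}{\alpha}}.
\end{equation*}
Taking the infimum over $Q_Z$ yields $1-p_n^1\le e^{-n\frac{\alpha-1}{\alpha}(r-I_\alpha)}$.
\end{remark}

\subsection{Discussion on the earlier proofs}\label{sec-disc}
The individual ingredients are known. Eq.~\eqref{eq-sibson} is the computation behind Sibson's identity \cite{sibson,csiszar}, and the resulting closed form is \cite[Theorem 2]{ewg}. The mean of \eqref{eq-id} is the equality case of the variational formula \cite[Theorem 30]{veh}; see \cite[Theorem 5.1]{egi} for unconditional $I_\alpha$. Tilting and change of measure are the classical tools for simple hypotheses \cite{hoeffding,blahut}. The test in Lemma~\ref{lem-line} is a likelihood-ratio test between $P$ and its R\'enyi projection $R_ZW$, as in \cite{ve}. Testing convex hypotheses through their closest pair is an older idea, associated with Le Cam and Birg\'e; see \cite{gjn,bhlp}. On finite alphabets, the formula for $E_P$ given by Theorem~\ref{thm-region} is, up to conventions at boundary rates, also an instance of the results of \cite{msw}.

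What this note adds is a way of combining these ingredients that removes three steps from the proof of Theorem~\ref{thm-main}.
\begin{enumerate}
\item \emph{Uniformity over the alternatives.} It comes from Sanov's theorem in \cite{lp}, from a universal distribution in \cite{th}, and from the optimality of the projection in \cite{ve}. Here $Q_Z$ simply appears on both sides of \eqref{eq-com}.
\item \emph{Matching the bounds at a prescribed rate.} This takes a description of the whole achievable region in \cite{lp,ewg}, and a minimax theorem in \cite{msw,ve}. Here $\alpha$ is fixed first and the rates $(a_\alpha,b_\alpha)$ are read off, so no optimisations have to be exchanged.
\item \emph{The converse.} The law of large numbers under the one pmf $R$ replaces both type classes and the exponent for simple hypotheses.
\end{enumerate}
Since nothing is counted and no compactness is used, countable alphabets and pmfs with zeros need no separate treatment.

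\section{Conclusions}
For every pmf on finite or countable alphabets, the operational meaning of $I_\alpha^Z(X,Y|Z)$ with $\alpha\in(0,1)$ follows from the identity $\alpha f+(1-\alpha)g=(1-\alpha)I_\alpha$. Thresholding the sum of $g$ achieves every pair below the line $L_\alpha$, and the means of $f$ and $g$ form a pair on the line that is not achievable. These two facts give both biconjugate formulas of \cite{ewg} at once. Continuity in $\alpha$ then shows that the same formulas give the error exponents exactly.

\begin{thebibliography}{99}

\bibitem{sibson}
R.~Sibson, ``Information radius,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~14, pp. 149--160, 1969.

\bibitem{ewg}
A.~R. Esposito, D.~Wu, and M.~Gastpar, ``On conditional Sibson's $\alpha$-mutual information,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2021, pp. 1796--1801, arXiv:2102.00720.

\bibitem{lp}
A.~Lapidoth and C.~Pfister, ``Testing against independence and a R\'enyi information measure,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2018, arXiv:1805.11059.

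\bibitem{th}
M.~Tomamichel and M.~Hayashi, ``Operational interpretation of R\'enyi information measures via composite hypothesis testing against product and Markov distributions,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~2, pp. 1064--1082, 2018.

\bibitem{msw}
M.~Mosonyi, Z.~Szil\'agyi, and M.~Weiner, ``On the error exponents of binary state discrimination with composite hypotheses,'' arXiv:2011.04645, 2020.

\bibitem{ve}
E.~Vera-Sig\"uenza and A.~R. Esposito, ``Finite sample bounds for composite hypothesis testing,'' arXiv:2608.28068, 2026.

\bibitem{veh}
T.~van Erven and P.~Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, pp. 3797--3820, 2014.

\bibitem{csiszar}
I.~Csisz\'ar, ``Generalized cutoff rates and R\'enyi's information measures,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~1, pp. 26--34, 1995.

\bibitem{egi}
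A.~R. Esposito, M.~Gastpar, and I.~Issa, ``Sibson $\alpha$-mutual information and its variational representations,'' \emph{IEEE Trans. Inf. Theory}, 2025, arXiv:2405.08352.

\bibitem{hoeffding}
W.~Hoeffding, ``Asymptotically optimal tests for multinomial distributions,'' \emph{Ann. Math. Statist.}, vol.~36, no.~2, pp. 369--401, 1965.

\bibitem{blahut}
R.~E. Blahut, ``Hypothesis testing and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~20, no.~4, pp. 405--417, 1974.

\bibitem{gjn}
A.~Goldenshluger, A.~Juditsky, and A.~Nemirovski, ``Hypothesis testing by convex optimization,'' \emph{Electron. J. Statist.}, vol.~9, no.~2, pp. 1645--1712, 2015.

\bibitem{bhlp}
F.~G. S.~L. Brand\~ao, A.~W. Harrow, J.~R. Lee, and Y.~Peres, ``Adversarial hypothesis testing and a quantum Stein's lemma for restricted measurements,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~8, pp. 5037--5054, 2020.

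\end{thebibliography}
\end{document}
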